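# Sharp Rates for Online Mirror Descent in Monotone Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perolat et al. (2021) proved that continuous-time Online Mirror Descent (OMD) approaches the Nash equilibria of strictly monotone multi-population Mean Field Games (MFGs), and left its rate open. We determine this rate for the entropic regularizer. In strongly monotone games with Lipschitz, directionally differentiable rewards, the last iterate has exploitability $O(1/t^2)$, both in continuous time and with a constant step size. The decay is exponential under strict complementarity and of exact order $1/t^2$ otherwise. Equilibria may be non-unique and lie on the boundary, and no potential is needed. The best earlier bound we know for an entropic method in these games is $O(1/t)$. Without differentiability the sharp rate of OMD is $1/t$, and under strict monotonicity alone convergence can be arbitrarily slow.

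## 1 Introduction

Mean Field Games describe large populations of strategic agents through one representative player per population. Online Mirror Descent is among the simplest ways to solve them. Each iteration evaluates the current policy, adds its $Q$-function to a running sum and takes a softmax. It needs no best response and no projection.

Perolat et al. (2021) proved that the continuous-time version of this algorithm converges to the set of Nash equilibria under strict monotonicity. In their experiments OMD was much faster than Fictitious Play (FP). Yet their only rate was $O(1/t)$ for FP, and they asked for the rate of OMD. Recently, Guillou et al. (2026) obtained $O(1/t)$ exploitability for a different entropic method, Mirror-Prox, in strongly monotone Lipschitz games. Their rate becomes exponential when the limit uses every action at every reachable state.

The difficulty comes from actions that are optimal at equilibrium but that no equilibrium uses. Entropic methods remove them slowly, so the distance to equilibrium can be of order $1/t$. Exploitability is only Lipschitz in this distance, so distance estimates alone cannot improve on $1/t$.

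Our first contribution is that the exploitability of plain OMD is nevertheless $O(1/t^2)$ in these games, as soon as the rewards have directional derivatives at equilibrium. The result covers several populations, constant step sizes and logarithmic crowd aversion. It also separates OMD from FP, which stays at order $1/t$. Our second contribution is an exact criterion for exponential convergence, namely strict complementarity, with a matching $1/t^2$ lower bound when it fails. Our third contribution is a set of examples showing that the $1/t^2$ rate is lost if one drops differentiability, weakens strong monotonicity to strict monotonicity, or allows an arbitrary steep regularizer.

## 2 Preliminaries on Mean Field Games

We use the model of Perolat et al. (2021). It has $N_p$ populations with fixed initial laws, finite state and action spaces $\mathcal X$ and $\mathcal A$, and dates $n=0,\dots,N$. The transition kernel $p$ does not depend on the populations. Population $i$ receives $r^i(x,a,\mu_n)$, where $\mu_n$ lists the state distributions of all populations at date $n$.

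A *node* is a triple $s=(i,n,x)$ that has positive probability under the uniform policy. Other triples are never reached and are discarded. Vectors are indexed by *pairs* $(s,a)$, we write $\xi(s)=\sum_a\xi(s,a)$, and $\|\cdot\|$ is the sup norm. Positive constants $c,C$ may depend on the game and the step size, but not on time.

**Flows:** A policy $\pi$ induces node probabilities $\mu^\pi(s)$ and a flow $\rho^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. The flows form the polytope $K$ of nonnegative solutions of the forward equation. Let $\mathcal T=\operatorname{span}(K-K)$. The reward vector generated by a flow $\rho$ is $R(\rho)(s,a)=r^i(x,a,\mu_n)$.

**Advantages:** For a reward vector $u$, let $Q^{\pi,u}$, $V^{\pi,u}$ and $A^{\pi,u}=Q^{\pi,u}-V^{\pi,u}$ be the $Q$-function, value and advantage of $\pi$. They are linear in $u$ and polynomial in $\pi$. For a function $V$ on nodes, set
$$DV(s,a)=V(s)-\sum_{s'}p(s'|s,a)V(s'),$$
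with an empty sum at date $N$. Then $DV\perp\mathcal T$, $A^{\pi,DV}=0$ and $A^{\pi,u}=u-DV^{\pi,u}$. This gives the performance difference identities (Kakade and Langford, 2002):
$$\langle\xi,u\rangle=\langle\xi,A^{\pi,u}\rangle\quad(\xi\in\mathcal T),\qquad \langle\rho-\rho^\pi,u\rangle=\langle\rho,A^{\pi,u}\rangle\quad(\rho\in K).\tag{1}$$

**Exploitability and Monotonicity:** Define
$$\phi(\pi)=\max_{\rho\in K}\langle\rho-\rho^\pi,R(\rho^\pi)\rangle,\qquad \tilde{\mathcal M}(\rho,\rho')=\langle\rho-\rho',R(\rho)-R(\rho')\rangle .$$
The game is *weakly monotone* if $\tilde{\mathcal M}\le0$. It is *strictly monotone* if $\tilde{\mathcal M}(\rho,\rho')<0$ whenever the state marginals of $\rho$ and $\rho'$ differ. The latter is the hypothesis of Theorem 2 of Perolat et al. (2021).

**Assumption 1** (Strong monotonicity). There are $\lambda,L>0$ and a seminorm $\|\cdot\|_\circ$ on $\mathcal T$ such that, for all $\rho,\rho'\in K$,
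$$\tilde{\mathcal M}(\rho,\rho')\le-\lambda\|\rho-\rho'\|_\circ^2,\qquad \|R(\rho)-R(\rho')\|\le L\|\rho-\rho'\|_\circ .$$

Taking a norm of the state marginal gives the assumptions of Guillou et al. (2026). Other seminorms allow games that are not strictly monotone, for instance when only some states are congested.

**Assumption 2** (Directional derivatives). For every equilibrium flow $\sigma$ and every $\rho\in K$, the map $\epsilon\mapsto R(\sigma+\epsilon(\rho-\sigma))$ has a right derivative at $0$.

**Nash Equilibria:** Let $E$ be the set of flows with zero exploitability. We use two classical results.

- If $F$ is continuous on a nonempty compact convex set $P\subset\mathbb R^d$, some $x\in P$ satisfies $\langle x'-x,F(x)\rangle\le0$ for all $x'\in P$ (Hartman and Stampacchia, 1966).
- The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints (Hoffman, 1952).

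By the first result we can fix $\rho^*\in E$. Let $R^*=R(\rho^*)$, and let $V^*,Q^*$ be the optimal value functions for the fixed reward $R^*$. The *gap* is $g=V^*-Q^*\ge0$, so that $R^*=DV^*-g$. Put $d(\rho)=\|\rho-\rho^*\|_\circ$.

**Lemma 1.** *Under Assumption 1, the following hold for $\rho=\rho^\pi\in K$.*

(a) *$E=\{\sigma\in K:\langle g,\sigma\rangle=0,\ d(\sigma)=0\}$, and $\operatorname{dist}(\rho,E)\le C(\langle g,\rho\rangle+d(\rho))$.*

(b) *For every $\sigma\in E$,*
$$\langle g,\rho\rangle+\lambda d(\rho)^2\le\langle\sigma-\rho,R(\rho)\rangle\le\phi(\pi)\le\langle g,\rho\rangle+Cd(\rho).$$

(c) *If $\xi\in\mathcal T$ and $\|\xi\|_\circ=0$, then $\langle\xi,R(\rho)-R^*\rangle=0$.*

See Appendix A for the proof.

**Strict Complementarity:** Let $S$ be the set of pairs used by some equilibrium flow. Note that $g=0$ on $S$. A node is *visited* if it belongs to a pair of $S$. An *exit* is a pair outside $S$ at a visited node, and $\chi$ is the indicator vector of the exits. Initial nodes and successors of pairs in $S$ are visited. Hence a flow $\rho$ is supported in $S$ if and only if $\langle\chi,\rho\rangle=0$.

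The game is *nondegenerate*, or strictly complementary, if $g>0$ on every exit. Otherwise it is *degenerate*. A game with a full-support equilibrium has no exits and is nondegenerate.

## 3 Background on Fictitious Play

The continuous-time FP of Perrin et al. (2020) and Perolat et al. (2021) averages flows over $[0,t]$. It uses the flow $\bar\rho>0$ of the uniform policy before time $1$, and best responses afterwards. These authors prove that its exploitability is $O(1/t)$. This order is exact as soon as one action at one node is strictly suboptimal.

**Proposition 1.** *Under Assumption 1, if $g\ne0$, the exploitability of this FP process is at least $c/t$ for all $t\ge1$.*

*Proof.* Its flow dominates $\bar\rho/t$, so Lemma 1(b) gives the lower bound $\langle g,\bar\rho\rangle/t$. ∎

## 4 Online Mirror Descent: algorithm and convergence rates

**Discrete and Continuous Time:** We treat both versions together. For a step size $\alpha>0$, time runs over $t\in\alpha\mathbb N$ and $\partial f_t=(f_{t+\alpha}-f_t)/\alpha$. For $\alpha=0$, time is continuous and $\partial$ is the derivative, taken almost everywhere. With $\rho_t=\rho^{\pi_t}$, $\mu_t=\mu^{\pi_t}$ and $R_t=R(\rho_t)$, entropic OMD is
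$$y_0=0,\qquad \partial y_t=Q^{\pi_t,R_t},\qquad \pi_t(\cdot|s)=\operatorname{softmax}y_t(s,\cdot).$$
For $\alpha>0$ this is Algorithm 1 of Perolat et al. (2021), and for $\alpha=0$ it is their continuous-time dynamics. Writing $A_t=A^{\pi_t,R_t}$, we have
$$\partial\log\pi_t(a|s)=A_t(s,a)-\Lambda_t(s),\qquad \Lambda_t(s)=\frac1\alpha\log\sum_a\pi_t(a|s)e^{\alpha A_t(s,a)}\ge0,\tag{2}$$
with $\Lambda_t=0$ when $\alpha=0$. We require
$$0\le\alpha\le\frac{\lambda}{\kappa L^2},\qquad \kappa=N_p(N+1)^3.\tag{3}$$

**Corrected Similarity Measure:** For $\sigma\in E$, define
$$H(\sigma,\pi)=\sum_{s,a}\sigma(s,a)\log\frac{\sigma(s,a)}{\sigma(s)\pi(a|s)},\qquad \tilde H(\sigma,\pi)=H(\sigma,\pi)+\alpha\sum_s\sigma(s)V^{\pi,g}(s).$$
The function $H$ is the Lyapunov function of Perolat et al. The nonnegative correction in $\tilde H$ absorbs part of the discretization error. Put $d_t=d(\rho_t)$.

**Lemma 2** (Descent). *Under Assumption 1 and (3), every $\sigma\in E$ satisfies $\partial\tilde H(\sigma,\pi_t)\le-\langle g,\rho_t\rangle-\frac\lambda2d_t^2$.*

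The proof is in Appendix B.

**Rates of Convergence:** Our main result is the following.

**Theorem 1** (Sharp rates for OMD). *Let Assumption 1 and (3) hold.*

(i) *The flow $\rho_t$ converges to an equilibrium flow $\rho_\infty$ with support $S$, and $\|\rho_t-\rho_\infty\|+\phi(\pi_t)=O(1/t)$.*

(ii) *The exploitability decays exponentially if and only if the game is nondegenerate. In that case so does $\|\rho_t-\rho_\infty\|$.*

(iii) *If Assumption 2 holds and the game is degenerate, then for all large $t$,*
$$c/t^2\le\phi(\pi_t)\le C/t^2 .$$

*In particular, $\phi(\pi_t)=O(1/t^2)$ in every game satisfying Assumptions 1 and 2.*

The proof occupies Appendices B to E. We first show that exits have probability $O(1/t)$, and then that advantages on $S$ are $O(1/t^2)$. This bounds the gain from deviations within $S$, but a deviation through an exit could still gain order $1/t$. To exclude this, we prove that $t(R_t-R^*)$ converges, using a second Lyapunov function in the time $\log t$. In the limit every exit must carry a loss, since its probability could not otherwise decay like $1/t$ or faster. So best responses eventually stay in $S$.

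**Corollary 1** (Affine rewards). *In every strictly monotone game whose rewards are affine in $\mu$, OMD satisfies $\phi(\pi_t)=O(1/t^2)$ for all sufficiently small $\alpha\ge0$.*

*Proof.* Here $-\tilde{\mathcal M}$ is a positive semidefinite quadratic form in $\rho-\rho'\in\mathcal T$. Its kernel consists of the vectors with zero state marginal. Both assumptions follow. ∎

**Corollary 2** (Logarithmic crowd aversion). *Let $r^i(x,a,\mu)=\hat r^i(x,a,\mu)-\eta\log\mu^i(x)$, where $\eta>0$ and $\hat r$ is $C^1$ and weakly monotone. Then all conclusions of Theorem 1 hold for all sufficiently small $\alpha\ge0$.*

This is proved in Appendix F. It covers the Garnet, chasing and unclipped building evacuation games of Perolat et al. (2021).

**Strict Monotonicity Alone:** Under the original hypothesis, the existence of a rate depends on regularity.

**Theorem 2.** *Let $\alpha=0$.*

(i) *If the game is strictly monotone and $R$ is real analytic near $K$, then $\phi(\pi_t)=O(t^{-\beta})$ for some $\beta>0$ depending on the game.*

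(ii) *For every positive function $\omega(t)\to0$, there is a strictly monotone three-state game with $C^\infty$ rewards in which $\phi(\pi_t)\ge\omega(t)$ for all large $t$.*

Part (i) is proved in Appendix G and part (ii) in Section 5.3.

## 5 Examples

All examples have one population and $N=1$.

### 5.1 Two rooms

**Environment:** Half of the players start in each of two rooms. Those in room 1 may move to room 2, which is absorbing. The reward is $-\log\mu(x)$.

**Rate:** Let $p$ be the probability of moving and $\ell(p)=\log\frac{1+p}{1-p}$. Then $\phi=p\,\ell(p)/2$. Continuous-time OMD reads $\dot p=-p(1-p)\ell(p)$, so $p\sim1/(2t)$ and $\phi\sim1/(4t^2)$. Thus the degenerate case occurs in the simplest crowd model.

Now replace the entropy by the steep regularizer $h(p)=-p^q-(1-p)^q$, with $0<q<1$. Then $\dot p=-\ell(p)/h''(p)\sim-2p^{3-q}/(q(1-q))$, so $\phi=\Theta(t^{-2/(2-q)})$. The $1/t^2$ rate therefore does not extend to all steep regularizers. These scalar computations parallel Examples 3.2 and 3.3 of Azizian et al. (2022).

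### 5.2 Lipschitz rewards

**Environment:** All players start in one state, $\mathcal A=\mathcal X$, and action $j$ leads to state $j$, whose reward is $f_j(\mu)$. If $p$ denotes the policy at date $0$, then
$$\partial\log(p_j/p_k)=f_j(p)-f_k(p),\qquad \phi=\max_jf_j(p)-\langle p,f(p)\rangle .$$
Take $\mathcal X=\{0,\dots,4\}$, $f_0=0$, $f_1=-p_1$, and $f_j=\theta_j(p_1)-100p_j$ for $j=2,3,4$. Here
$$\theta_j(x)=x\big(-2+6\cos(\log x+\beta_j)\big),\qquad\theta_j(0)=0,$$
and the three angles $\beta_j$ are equally spaced on the circle.

Each $\theta_j$ is $11$-Lipschitz. With $\Delta=p-p'$, we get
$$\tilde{\mathcal M}\le-\Delta_1^2+\sum_{j\ge2}\big(11|\Delta_1\Delta_j|-100\Delta_j^2\big).$$
This is negative definite because $3\cdot121<400$, so Assumption 1 holds. The equilibrium has $p_0=1$.

**Rate:** Let $\alpha$ satisfy (3). By Theorem 1(i), $p_0\to1$. From $\partial\log(p_1/p_0)=-p_1$ we obtain $\partial(p_0/p_1)\to1$, hence $tp_1\to1$. Therefore
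$$t\,\theta_j(p_1)=-2+6\cos(\log t-\beta_j)+o(1).$$
Dividing by $t$ and integrating (or summing) gives $p_j\le t^{-2+o(1)}$ for $j\ge2$. One of the three cosines is always at least $1/2$, and $\langle p,f(p)\rangle=O(t^{-2})$. Hence $\liminf t\,\phi(\pi_t)\ge1$. Without Assumption 2, Theorem 1(i) is sharp.

### 5.3 Weakly damped Rock-Paper-Scissors

**Environment:** Use the dynamics of Section 5.2 with three states. Given $\omega$, choose $1\le T_k\uparrow\infty$ with $\omega(t)\le e^{-k-1}$ for $t\ge T_k$. Let $\vartheta$ be smooth and nondecreasing, zero exactly on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. Set
$$b(x)=\sum_{j\ge1}e^{-j^2}T_j^{-1}\vartheta(e^jx).$$
Then $b$ is smooth, nondecreasing and positive on $(0,\infty)$, and $b(e^{-k})\le1/T_{k+1}$.

Let $J$ be the antisymmetric Rock-Paper-Scissors matrix, and let $p^*$ be interior and non-uniform. Define
$$f(p)=J(p-p^*)-b(\|p-p^*\|_2^2)\,(p-p^*).$$
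The subtracted term is the gradient of a strictly convex function, so the game is strictly monotone.

**Rate:** Let $H_t=\mathrm{KL}(p^*\|p_t)$. Then $\dot H_t=-b(\|p_t-p^*\|_2^2)\|p_t-p^*\|_2^2$. Pinsker's inequality gives $\|p_t-p^*\|_2^2\le\frac12\|p_t-p^*\|_1^2\le H_t$, so
$$-b(H_t)H_t\le\dot H_t\le0 .$$
Falling from $e^{-k}$ to $e^{-k-1}$ thus takes time at least $T_{k+1}$. For large $k$, it follows that $H_t\ge e^{-k-1}\ge\omega(t)$ on $[T_k,T_{k+1}]$.

Since $H_t\le H_0$, the coordinates of $p_t$ are bounded below. Since those of $f$ sum to zero, $\phi\ge c\|f(p_t)\|_2$. The two terms of $f$ are orthogonal, so $\|f(p_t)\|_2\ge\sqrt3\|p_t-p^*\|_2\ge c\sqrt{H_t}$. For large $t$ we obtain $\phi(\pi_t)\ge c\sqrt{\omega(t)}\ge\omega(t)$, which proves Theorem 2(ii). ∎

## 6 Related work

Rates for mirror descent in *regularized* monotone MFGs were proved by Zhang et al. (2023), Dong et al. (2024) and Isobe et al. (2024). For unregularized weakly monotone games, Isobe et al. prove convergence of a proximal point method, and Aydın et al. (2026) obtain $O(t^{-1/2})$ with an anchored projection method. Projection methods can converge linearly under error bounds (Tseng, 1995), but here each step is a quadratic program over $K$.

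The closest work is Guillou et al. (2026). Theorem 1(i) gives, for plain OMD, the $O(1/t)$ orders that they prove for Mirror-Prox, and like them we combine conditional relative entropy with Hoffman's bound. Part (ii) replaces their full-support condition by a necessary and sufficient one. Part (iii) squares the exploitability rate under Assumption 2. Their results have two advantages over ours: the constants are explicit, and the step size does not depend on $\lambda$.

For variational inequalities with an isolated solution, Azizian et al. (2022) prove a local $O(1/t)$ rate in relative entropy and exponential decay along sharp directions. Nakagawa et al. (2021) analyze the alternative between exponential and $1/t$ convergence for the Arimoto–Blahut algorithm. There, a $1/t$ error in the iterate becomes a $1/t^2$ error in a smooth objective. Section 5.2 shows that this passage can fail for exploitability.

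Several of our tools come from the natural policy gradient literature. Bounding $\Lambda_t$ by a value improvement is due to Agarwal et al. (2021). Exponential elimination of suboptimal actions appears in Khodadadian et al. (2021). The matrix $G$ of Appendix C comes from the geometry studied by Müller and Montúfar (2022). The function $\psi_t$ of Appendix D adapts Volterra's Lyapunov function (see Hofbauer and Sigmund, 1998).

## 7 Conclusion

In strongly monotone MFGs with Lipschitz, directionally differentiable rewards, the exploitability of entropic OMD decays either exponentially or exactly like $1/t^2$. Strict complementarity decides which. Together with Proposition 1, this proves an asymptotic advantage of OMD over uniformly averaged FP.

Our constants depend on the game, and they must. With one state, $N=0$ and two actions whose rewards differ by $\epsilon$, we have $\phi(\pi_t)=\epsilon/(1+e^{\epsilon t})$, which is of order $1/t$ at $t=1/\epsilon$. Estimating when the $1/t^2$ regime begins remains open.

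## A Structure of the Equilibrium Set

*Proof of Lemma 1.* (a) If $\sigma\in E$, adding the equilibrium inequalities of $\sigma$ and $\rho^*$ gives $\tilde{\mathcal M}(\sigma,\rho^*)\ge0$, so $d(\sigma)=0$. Conversely, if $d(\sigma)=0$, then $R(\sigma)=R^*=DV^*-g$. In that case $\sigma\in E$ exactly when $\sigma$ minimizes $\langle g,\cdot\rangle$ on $K$, and this minimum is $0$. The kernel of a seminorm is a subspace, so $E$ is a polytope and Hoffman's bound applies.

(b) Since $R(\sigma)=R^*$,
$$\langle\sigma-\rho,R(\rho)\rangle=\langle g,\rho\rangle-\tilde{\mathcal M}(\rho,\sigma).\tag{4}$$
As $\|\rho-\sigma\|_\circ=d(\rho)$, this gives the first inequality. The second follows from the definition of $\phi$. For the third, every $\rho'\in K$ satisfies
$$\langle\rho'-\rho,R(\rho)\rangle=\langle g,\rho-\rho'\rangle+\langle\rho'-\rho,R(\rho)-R^*\rangle\le\langle g,\rho\rangle+Cd(\rho).$$

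(c) Let $\rho\in K$ be strictly positive, and choose $\epsilon>0$ with $\rho\pm\epsilon\xi\in K$. Then $R(\rho\pm\epsilon\xi)=R(\rho)$. The inequalities $\tilde{\mathcal M}(\rho\pm\epsilon\xi,\rho')\le0$ give
$$\epsilon\,|\langle\xi,R(\rho)-R(\rho')\rangle|\le|\tilde{\mathcal M}(\rho,\rho')|\le C\|\rho-\rho'\|^2 .$$
So $\langle\xi,R(\cdot)\rangle$ has zero derivative on the strictly positive flows. These form a convex, relatively open, dense subset of $K$, so the function is constant on $K$. ∎

## B Global Convergence

In Appendices B to E we assume Assumption 1 and (3), and write $u_t=R_t-R^*$. Thus $\|u_t\|\le Ld_t$. The following elementary facts hold in both time models.

- If $f\ge0$ and eventually $\partial f_t\le-cf_t^2$, then $f_t=O(1/t)$.
- If $f\ge0$ and eventually $\partial f_t\le-cf_t+b_t$, where $b_t$ is $O(t^{-4})$ or exponentially small, then so is $f_t$.
- For a minimum over a compact family of locally equi-Lipschitz functions of $t$, $\partial$ of the minimum is at most $\partial$ of a function attaining it at time $t$.

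*Proof of Lemma 2.* By (1) and (2),
$$\partial H(\sigma,\pi_t)=-\langle\sigma-\rho_t,R_t\rangle+\sum_s\sigma(s)\Lambda_t(s).\tag{5}$$
With Lemma 1(b), this settles the case $\alpha=0$.

Let $\alpha>0$ and fix $s$. Let $k$ be the relative entropy of the law of the trajectory from $s$ under $\pi_{t+\alpha}$ with respect to its law under $\pi_t$. Sum (2) along the trajectory and use $\Lambda_t\ge0$ to get
$$k/\alpha+\Lambda_t(s)\le V^{\pi_{t+\alpha},R_t}(s)-V^{\pi_t,R_t}(s).$$
Now $R_t=DV^*-g+u_t$. By Pinsker's inequality, the right side is at most $-\alpha\,\partial V^{\pi_t,g}(s)+(N+1)Ld_t\sqrt{2k}$. Maximizing over $k$ yields
$$\Lambda_t(s)+\alpha\,\partial V^{\pi_t,g}(s)\le\tfrac\alpha2(N+1)^2L^2d_t^2 .$$
Multiply by $\sigma(s)$ and sum, using $\sum_s\sigma(s)=N_p(N+1)$. The lemma follows from (3), (5) and Lemma 1(b). ∎

**Lemma 3.** *The flow $\rho_t$ converges to some $\rho_\infty\in E$ with support $S$. On exits, $\pi_t(a|s)=O(1/t)$. For some $\gamma>0$, we have $\pi_t(a|s)=O(e^{-2\gamma t})$ whenever $g(s,a)>0$.*

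*Proof.* **Step 1: convergence.** Lemmas 1(a) and 2 give
$$\partial\tilde H(\sigma,\pi_t)\le-c\operatorname{dist}(\rho_t,E)^2\qquad\text{for all }\sigma\in E.\tag{6}$$
By convexity, some $\sigma\in E$ has support $S$. For this $\sigma$, boundedness of $H(\sigma,\pi_t)$ gives $\pi_t\ge c$ on $S$. Forward induction then gives $\rho_t\ge c$ on $S$.

For any $\sigma\in E$, dropping the relative entropy of the state marginals gives
$$H(\sigma,\pi_t)\le\sum_S\sigma\log(\sigma/\rho_t)\le C\|\sigma-\rho_t\|.$$
Also $\sigma(s)V^{\pi_t,g}(s)\le C\mu_t(s)V^{\pi_t,g}(s)\le C\langle g,\rho_t-\sigma\rangle$. In the other direction, $H$ is a sum of relative entropies of trajectory laws, so Pinsker's inequality applies. Altogether,
$$c\|\sigma-\rho_t\|^2\le\tilde H(\sigma,\pi_t)\le C\|\sigma-\rho_t\|.\tag{7}$$
By (6), a subsequence of $\rho_t$ converges to some $\rho_\infty\in E$, whose support must be $S$. The nonincreasing quantity $\tilde H(\rho_\infty,\pi_t)$ then tends to $0$ by (7), and so $\rho_t\to\rho_\infty$.

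**Step 2: exits.** Let $W_t=\min\{\tilde H(\sigma,\pi_t):\sigma\in E,\ \sigma\ge\rho_\infty/2\}$. For large $t$, a point of $E$ nearest to $\rho_t$ is admissible in this minimum. So (6) and (7) give $\partial W_t\le-cW_t^2$, and $W_t=O(1/t)$.

If $(s,a)$ is an exit, any distribution that vanishes at $a$ has relative entropy at least $-\log(1-\pi_t(a|s))$ with respect to $\pi_t(\cdot|s)$. Hence $W_t\ge\frac12\rho_\infty(s)\pi_t(a|s)$.

**Step 3: suboptimal actions.** We have $R_t\to R^*$, and we argue by backward induction on the date. Suppose $Q^{\pi_t,R_t}(s,\cdot)\to Q^*(s,\cdot)$, as is true at date $N$. Choose $a'$ with $g(s,a')=0$. Then $\partial\log(\pi_t(a|s)/\pi_t(a'|s))\to-g(s,a)$. So actions with positive gap vanish exponentially, and $V^{\pi_t,R_t}(s)\to V^*(s)$. This continues the induction. ∎

By Lemma 3, $V^{\pi_t,g}$ and $\langle g,\rho_t\rangle$ are $O(e^{-2\gamma t})$. Consequently
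$$A_t=-g+A^{\pi_t,u_t}+O(e^{-2\gamma t}).\tag{8}$$
Put $\operatorname{var}_t(s)=\sum_a\pi_t(a|s)A_t(s,a)^2$. The advantage $A_t$ is bounded and has mean zero under $\pi_t$. So (8) and a Taylor expansion of (2) give
$$\operatorname{var}_t=O(d_t^2+e^{-2\gamma t}),\qquad \Lambda_t=O(\operatorname{var}_t),\qquad \partial\pi_t=\pi_tA_t+O(\operatorname{var}_t),\tag{9}$$
node by node.

## C Dynamics on the Equilibrium Support

**Lemma 4.** *We have $d_t=O(t^{-1})$, $\partial\rho_t=O(t^{-2})$, and $A_t=O(t^{-2})$ on $S$. In a nondegenerate game, all three are exponentially small.*

*Proof.* Let $m_t=e^{-\gamma t}+\sum_{\text{exits}}\pi_t(a|s)$. By Lemma 3, $m_t=O(1/t)$, and $m_t$ is exponentially small in a nondegenerate game.

Obtain $\hat\pi_t$ from $\pi_t$ by deleting the exits and renormalizing. Its flow $\hat\rho_t$ is supported in $S$, and both $\hat\pi_t-\pi_t$ and $\hat\rho_t-\rho_t$ are $O(m_t)$. Let $\pi_\infty$ be a policy with flow $\rho_\infty$. Then $\hat\pi_t\to\pi_\infty$ at visited nodes.

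Define a symmetric positive semidefinite matrix $G$ and a residual $z_t$ by
$$\langle v,Gu\rangle=\sum_S\rho_\infty A^{\pi_\infty,u}A^{\pi_\infty,v},\qquad z_t^2=\langle u_t,Gu_t\rangle .$$
Then $z_t\to0$, $Gu_t=O(z_t)$, and $A^{\pi_\infty,u_t}=O(z_t)$ on $S$. Bounding the variance of $Q^{\pi_\infty,v}$ at each node gives $\langle v,Gv\rangle\le\kappa\|v\|^2$.

The range of $G$ lies in $\mathcal T$. Indeed, let $v\perp\mathcal T$ and $(s,a)\in S$. Apply (1) to the flow of the policy that plays $a$ at $s$ and follows $\pi_\infty$ elsewhere. This gives $\rho_\infty(s)A^{\pi_\infty,v}(s,a)=0$, so $Gv=0$.

**Step 1: $z_t\le C\|Gu_t\|_\circ$.** Let $\mathcal Z\subset\mathcal T$ be the kernel of $\|\cdot\|_\circ$. By Lemma 1(c), $u_t\in\mathcal Z^\perp$. If $u\in\mathcal Z^\perp$ and $\|Gu\|_\circ=0$, then $\langle u,Gu\rangle=0$. In finite dimension, this inclusion of kernels implies $\langle u,Gu\rangle^{1/2}\le C\|Gu\|_\circ$ on $\mathcal Z^\perp$.

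**Step 2: $d_t\le C(z_t+m_t)$.** Let $\sigma\in E$ be nearest to $\rho_t$. By Lemma 1(a), $\|\hat\rho_t-\sigma\|\le C(d_t+m_t)$. The vector $\sigma-\hat\rho_t\in\mathcal T$ is supported in $S$, so (1) gives
$$\lambda d_t^2\le\langle\sigma-\rho_t,u_t\rangle=\langle\sigma-\hat\rho_t,A^{\pi_\infty,u_t}\rangle+\langle\hat\rho_t-\rho_t,u_t\rangle\le Cz_t(d_t+m_t)+Cm_td_t .$$
This proves the claim.

Write $\varepsilon_t$ for any quantity bounded in norm by $o(1)z_t+Cm_t^2$. By Step 2, both $d_t^2$ and $m_td_t$ are of this form.

**Step 3: $\partial\rho_t=Gu_t+\varepsilon_t$.** Replacing $u_t$ by $A^{\pi_\infty,u_t}$ changes no advantage, because the difference has the form $DV$. The new reward is $O(z_t)$ on $S$, and trajectories of $\hat\pi_t$ and $\pi_\infty$ that start in $S$ stay in $S$. Hence $A^{\hat\pi_t,u_t}=A^{\pi_\infty,u_t}+o(1)z_t$ on $S$. Also $A^{\pi_t,u_t}-A^{\hat\pi_t,u_t}=O(m_td_t)$. With (8), we obtain
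$$A_t=A^{\pi_\infty,u_t}+\varepsilon_t\quad\text{on }S.\tag{10}$$

Outside $S$ we have $\rho_tA_t=\varepsilon_t$. Indeed, if $g=0$ then $\rho_t=O(m_t)$ and $A_t=O(d_t+m_t^2)$, while if $g>0$ then $\rho_t=O(m_t^2)$.

For a fixed vector $v$, (1) gives
$$\langle v,\partial\rho_t\rangle=\sum_{s,a}\mu_t(s)\,\partial\pi_t(a|s)\,A^{\pi_{t+\alpha},v}(s,a),$$
by a limit if $\alpha=0$. By (9) and (10), this equals $\sum_S\rho_tA^{\pi_\infty,u_t}A^{\pi_{t+\alpha},v}+\varepsilon_t$. On $S$ we have $\rho_t\to\rho_\infty$ and $A^{\pi_{t+\alpha},v}\to A^{\pi_\infty,v}$. So the sum is $\langle v,Gu_t\rangle+\varepsilon_t$.

**Step 4: decay of $z_t$.** Assumption 1 gives $\langle\partial u_t,\partial\rho_t\rangle\le-\lambda\|\partial\rho_t\|_\circ^2$ and $\|\partial u_t\|\le L\|\partial\rho_t\|_\circ$. By Step 3 and (3),
$$\begin{aligned}\partial(z_t^2)&=2\langle\partial u_t,Gu_t\rangle+\alpha\langle\partial u_t,G\,\partial u_t\rangle\\&\le-\lambda\|\partial\rho_t\|_\circ^2+C\|\partial\rho_t\|_\circ\|\varepsilon_t\|\\&\le-\tfrac\lambda2\|\partial\rho_t\|_\circ^2+C\|\varepsilon_t\|^2 .\end{aligned}$$
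Steps 1 and 3 give $\|\partial\rho_t\|_\circ^2\ge cz_t^2-C\|\varepsilon_t\|^2$. Absorbing the $o(1)z_t^2$ terms, we get for large $t$
$$\partial(z_t^2)\le-cz_t^2+Cm_t^4 .$$
Thus $z_t=O(t^{-2})$, and $z_t$ is exponentially small if $m_t$ is. Steps 2 and 3 and (10) finish the proof. ∎

## D Dynamics outside the Equilibrium Support

Set $\xi_t=t(\rho_t-\rho_\infty)$ and $w_t=tu_t$. By Lemma 4, both are bounded. The product rule $\partial(tf_t)=f_{t+\alpha}+t\,\partial f_t$ gives $\partial\xi_t=O(1/t)$.

**Lemma 5.** *Under Assumption 2, $w_t$ converges.*

*Proof.* **Step 1: a limit game.** Fix $B\ge\sup_t\|\xi_t\|$. All limit points of $\xi_t$ lie in the compact convex set
$$\mathcal C=\{\xi\in\mathcal T:\ \|\xi\|\le B,\ \ \xi\ge0\text{ outside }S,\ \ \xi=0\text{ where }g>0\}.$$
For $\xi\in\mathcal C$, we have $\rho_\infty+\xi/t\in K$ for large $t$. So Assumption 2 defines
$$F(\xi)=\lim_{t\to\infty}t\big(R(\rho_\infty+\xi/t)-R^*\big).$$
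The map $F$ inherits both inequalities of Assumption 1. Since $R$ is Lipschitz, $\xi_{t_k}\to\xi$ with $t_k\to\infty$ implies $w_{t_k}\to F(\xi)$.

By the Hartman–Stampacchia theorem, some $\xi^*\in\mathcal C$ satisfies $\langle\xi-\xi^*,F(\xi^*)+\chi\rangle\le0$ for all $\xi\in\mathcal C$. Put $w=F(\xi^*)$, and define on $\mathcal T$
$$\delta(\xi)=\lambda\|\xi-\xi^*\|_\circ^2+\langle\xi^*-\xi,w+\chi\rangle .$$
Both terms are nonnegative on $\mathcal C$. Let $Z=\{\zeta\in\mathcal C:\delta(\zeta)=0\}$, which is nonempty and compact. Both terms vanish on $Z$, so $F=w$ on $Z$ and
$$\langle\xi-\zeta,F(\xi)+\chi\rangle\le-\delta(\xi)\qquad(\xi\in\mathcal C,\ \zeta\in Z).\tag{11}$$

**Step 2: a second Lyapunov function.** On exits put $v_t(s,a)=t\rho_\infty(s)\pi_t(a|s)$, so that $v_t=\xi_t+o(1)$ there. For $\zeta\in Z$, with the convention $0\log0=0$, define
$$\psi_t(\zeta)=\sum_{\text{exits}}\Big(\zeta\log\frac{\zeta}{v_t}-\zeta+v_t\Big)+\sum_{s\text{ unvisited}}\ \sum_{a:\,\zeta(s,a)>0}\zeta(s,a)\log\frac{\zeta(s,a)}{\zeta(s)\pi_t(a|s)}\ \ge0 .$$
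We claim that, uniformly in $\zeta\in Z$,
$$t\,\partial\psi_t(\zeta)=\langle\xi_t-\zeta,w_t+\chi\rangle+o(1).\tag{12}$$

By Lemmas 3 and 4 and (8), $\pi_tA_t=O(t^{-2})$ on exits and $\operatorname{var}_t=O(t^{-3})$ at visited nodes. So (9) and the product rule give $t\,\partial v_t=\xi_t+t\xi_tA_t+o(1)$ on exits.

The sum of $t\xi_tA_t$ over $S$ is $O(1/t)$. Its sum over the actions at an unvisited node is zero, because $\xi_t$ is proportional to $\pi_t$ there. By (1),
$$\sum_{\text{exits}}t\xi_tA_t=t\langle\xi_t,R_t\rangle+o(1)=\langle\xi_t,w_t\rangle-t^2\langle g,\rho_t\rangle+o(1).$$
Hence the terms $v_t$ contribute $\langle\xi_t,w_t+\chi\rangle+o(1)$ to $t\,\partial\psi_t$.

By (2), the logarithmic terms contribute
$$-\langle\zeta,\chi\rangle\,t\,\partial\log t-t\sum_{(s,a)\notin S}\zeta(s,a)\big(A_t(s,a)-\Lambda_t(s)\big).$$
Here $t\,\partial\log t\to1$ and $\Lambda_t=O(t^{-2})$. The sum can be extended to $S$ at a cost $O(1/t)$. Finally, $t\langle\zeta,A_t\rangle=\langle\zeta,w_t\rangle$ by (1), since $\langle\zeta,g\rangle=0$. The contribution is therefore $-\langle\zeta,w_t+\chi\rangle+o(1)$, which proves (12).

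**Step 3: convergence.** Let $U_t=\min_{\zeta\in Z}\psi_t(\zeta)$. Applying (11) and (12) along convergent subsequences gives
$$t\,\partial U_t\le-\delta(\xi_t)+o(1),\qquad \liminf_t\delta(\xi_t)\ge0.\tag{13}$$

If $\xi_{t_k}\to\zeta\in Z$, then $\psi_{t_k}(\zeta)\to0$. Indeed, $v_{t_k}\to\zeta$ on exits. At an unvisited node with $\zeta(s)>0$, we have $\pi_{t_k}(a|s)=\xi_{t_k}(s,a)/\xi_{t_k}(s)\to\zeta(s,a)/\zeta(s)$.

By compactness, for each $\epsilon>0$ there is therefore $\theta>0$ such that, for large $t$, $U_t\ge\epsilon$ implies $\delta(\xi_t)\ge2\theta$ and hence $\partial U_t\le-\theta/t$. Since $1/t$ is not integrable, $U_t$ falls below $\epsilon$ at arbitrarily large times. By (13), its upward steps in discrete time tend to zero, so it eventually stays below $2\epsilon$. Thus $U_t\to0$.

Suppose now that $\delta(\xi_{t_k})\ge2\theta>0$ along some $t_k\to\infty$. Since $\partial\xi_t=O(1/t)$, we have $\delta(\xi_t)\ge\theta$ on $[t_k,(1+c)t_k]$ for a fixed $c>0$. By (13), $U_t$ drops by a fixed amount on each of these intervals for large $k$. This contradicts $U_t\to0$. So all limit points of $\xi_t$ lie in $Z$, and $w_t\to w$. ∎

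## E Online Mirror Descent Rates

*Proof of Theorem 1.* (i) Integrating or summing $\partial\rho_t=O(t^{-2})$ gives $\rho_t-\rho_\infty=O(1/t)$. Lemmas 1(b), 3 and 4 give the remaining claims.

(ii) In a nondegenerate game, the same argument gives exponential decay. Conversely, suppose $\phi(\pi_t)$ decays exponentially. Then so does $d_t$, by Lemma 1(b). At an exit with $g=0$, (2), (8) and (9) would make $\partial\log\pi_t(a|s)$ exponentially small. Then $\pi_t(a|s)$ would have a positive limit, contrary to Lemma 3.

(iii) Let $w=\lim w_t$, given by Lemma 5. Define, backward in the date,
$$Q^w(s,a)=w(s,a)+\sum_{s'}p(s'|s,a)V^w(s'),\qquad V^w(s)=\max_{a:\,g(s,a)=0}Q^w(s,a).$$
Set $g^w=V^w-Q^w$. Then $w=DV^w-g^w$, and $g^w\ge0$ wherever $g=0$.

**Step 1: exits carry a loss.** By (2), (8) and (9),
$$t\,\partial\log\pi_t(a|s)=A^{\pi_t,w_t}(s,a)+o(1)\qquad\text{if }g(s,a)=0 .$$
We show by backward induction that $Q^{\pi_t,w_t}\to Q^w$ and $V^{\pi_t,w_t}\to V^w$. Suppose $Q^{\pi_t,w_t}(s,\cdot)\to Q^w(s,\cdot)$, as is true at date $N$. Choose $a'$ with $g(s,a')=g^w(s,a')=0$. If $g(s,a)=0$, then
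$$t\,\partial\log\big(\pi_t(a|s)/\pi_t(a'|s)\big)\to-g^w(s,a).$$
With Lemma 3, this shows that $\pi_t(\cdot|s)$ concentrates on actions with $g=g^w=0$. So $V^{\pi_t,w_t}(s)\to V^w(s)$, and the induction continues.

It follows that $t\,\partial\log\pi_t\to-g^w$ wherever $g=0$. Hence
$$\pi_t(a|s)=t^{-g^w(s,a)+o(1)}\qquad\text{if }g(s,a)=0 .$$
Comparing with Lemma 3, we find $g^w=0$ on $S$, and $g^w\ge1$ on every exit with $g=0$. For large $t$, the vector $tg+g^w$ therefore vanishes on $S$ and dominates $\chi$ everywhere.

**Step 2: upper bound.** Let $\rho\in K$. By Hoffman's bound, some flow $\hat\rho$ supported in $S$ satisfies $\|\rho-\hat\rho\|\le C\langle\chi,\rho\rangle$. We have
$$tR_t=D(tV^*+V^w)-(tg+g^w)+(w_t-w).$$
So for large $t$, uniformly in $\rho$,
$$t\langle\rho-\hat\rho,R_t\rangle\le-\big(1-C\|w_t-w\|\big)\langle\chi,\rho\rangle\le0 .$$
By (1) and Lemma 4,
$$\langle\rho-\rho_t,R_t\rangle\le\langle\hat\rho-\rho_t,R_t\rangle=\langle\hat\rho,A_t\rangle\le C/t^2 .$$
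Maximizing over $\rho$ gives $\phi(\pi_t)\le C/t^2$.

**Step 3: lower bound.** A degenerate game has an exit with $g=0$. There $g^w\ge1$, so $w\ne0$. Thus $d_t\ge\|w_t\|/(Lt)\ge c/t$ for large $t$, and Lemma 1(b) gives $\phi(\pi_t)\ge\lambda d_t^2\ge c/t^2$. ∎

## F Logarithmic Crowd Aversion

*Proof of Corollary 2.* For $\epsilon\in(0,1)$, let $\ell_\epsilon$ equal $\log$ on $[\epsilon,1]$ and its tangent at $\epsilon$ on $[0,\epsilon]$. Replacing $\log$ by $\ell_\epsilon$ gives a truncated game. It satisfies Assumptions 1 and 2 with the Euclidean norm of the state marginal and $\lambda=\eta$.

Let $\sigma$ be an equilibrium flow of the truncated game. Testing it against the flow $\bar\rho$ of the uniform policy gives
$$\sum_s\big(\sigma(s)-\bar\rho(s)\big)\ell_\epsilon(\sigma(s))\le C,$$
with $C$ independent of $\epsilon$. On $[0,1]$ we have $\ell_\epsilon\le0$ and $x\ell_\epsilon(x)\ge-1$. Hence $\ell_\epsilon(\sigma(s))\ge-C'$ at every node, again uniformly in $\epsilon$.

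Fix $\epsilon_0<e^{-C'}$ and the corresponding $\sigma$. Then $\sigma(s)>\epsilon_0$ at all nodes. So $\sigma$ is an equilibrium of the original game and of every truncated game with $\epsilon\le\epsilon_0$, with the same $R^*$ and $g$. By strict monotonicity, all these games have the same equilibria.

Run OMD in such a truncated game, with $\alpha\le1$ satisfying (3). Lemma 2 bounds $H(\sigma,\pi_t)$ by a constant independent of $\epsilon$ and $\alpha$. So $\pi_t$ is bounded below on the support of $\sigma$. By forward induction, $\mu_t(s)\ge c_0$ at every node, with $c_0>0$ independent of $\epsilon$ and $\alpha$.

Choose $\epsilon<\min(c_0,\epsilon_0)$. The truncation is then never active, so the iterates and their exploitabilities are those of the original game. Theorem 1 applies. ∎

## G Analytic Strictly Monotone Games

*Proof of Theorem 2(i).* As in Appendix A, $E$ is the polytope of flows with $\langle g,\sigma\rangle=0$ and the same state marginals as $\rho^*$. By (4), the analytic function $(\rho,\sigma)\mapsto\langle\sigma-\rho,R(\rho)\rangle$ is nonnegative on $K\times E$ and vanishes exactly on $E\times E$.

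We use the Łojasiewicz inequality (Bierstone and Milman, 1988). If $f$ is analytic near a compact polytope $P$ and has a nonempty zero set $Z_f$ in $P$, then $|f|\ge c\operatorname{dist}(\cdot,Z_f)^q$ on $P$ for some $q\ge2$. With (5), this gives (6) with exponent $q$ in place of $2$.

For $\alpha=0$, Steps 1 and 2 of the proof of Lemma 3 use only (6) and the fact that $E$ is a polytope. They now give $\partial W_t\le-cW_t^q$ for large $t$, so $W_t=O(t^{-1/(q-1)})$. By (7), $\operatorname{dist}(\rho_t,E)\le C\sqrt{W_t}$. Exploitability is a Lipschitz function of the flow and vanishes on $E$, so $\phi(\pi_t)=O(t^{-1/(2q-2)})$. ∎
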